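# The confidence exponent at the optimal rate in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a regression function $f_\rho\in W$ from $m$ samples, under the condition $|f(x)-y|\le M$, $f\in W$. Konyagin and Temlyakov proved that if the entropy numbers of $W$ in the uniform norm are $O(n^{-r})$, then the error $Am^{-2r/(1+2r)}$ is exceeded with probability at most $\exp(-cAm^{1/(1+2r)})$, provided $A$ is large. We replace $cA$ by an explicit function of $A$, up to a vanishing correction. This function depends on $M$, $r$ and the constant in the entropy bound for $W$ in $L_2(\rho_X)$. For every $A$ it is the best possible function of these parameters, in the worst case over classes and measures. The estimator uses neither $A$ nor $\rho_X$, but it need not belong to $W$ and is not explicit. When the entropy constant is prescribed in the uniform norm, we locate the critical value of $A$ within a factor $e^{1/e}$. For $r<1/2$ we show that this value lies strictly below the one given by the index of resolvability.

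## 1. Introduction

Let $X\subset\mathbb R^d$ be compact and let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. An estimator assigns a function $f_{\mathbf z}$ to a sample $\mathbf z=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, drawn from $\rho^m$. Write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L_2(\nu)$. As in [CS], we put $\mathcal E(f)=\int(f(x)-y)^2d\rho$ and measure the error by
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)=\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2 .$$

The entropy number $\epsilon_n(W,E)$ is the infimum of those $\epsilon$ for which $2^n$ balls of radius $\epsilon$ in the space $E$, with centers in $W$, cover $W$. With $\mathcal C=\mathcal C(X)$ and $r>0$, we consider the conditions
$$\epsilon_n(W,\mathcal C)\le D_0n^{-r}\quad(n\ge1),\qquad \sup_{f\in W}\|f\|_{\mathcal C}\le D_0,\tag{1.1}$$
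$$|f(x)-y|\le M\quad\rho\text{-a.e., for each }f\in W.\tag{1.2}$$
Let $\mathcal M(W)$ be the set of measures $\rho$ that satisfy (1.2) and $f_\rho\in W$. Throughout,
$$\gamma=\frac{2r}{1+2r},\qquad N=m^{1-\gamma},\qquad p_m(\rho,A)=\rho^m\{\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)>Am^{-\gamma}\}.$$
Our starting point is Theorem 1.3 of [KT].

**Theorem 1.1 [KT].** *Let $W$ satisfy (1.1) and let $A\ge A_0(M,D_0,r)$. There is an estimator with $p_m(\rho,A)\le\exp(-c(M)AN)$ for all $\rho\in\mathcal M(W)$.*

The order $m^{-\gamma}$ is optimal, and so is the order $N$ of the exponent. The minimax probability of failure, called the accuracy confidence function, was estimated from both sides in [DKPT] and [T]; see also [KT2]. The threshold for $A$ and the exponent are determined there up to constant factors. The results of [RST] replace (1.1) by a condition on empirical $L_2$ entropy, again with unspecified constants.

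More is known about the expected error. For $|y|\le M$, the mixture rules of [A] compete with any $2^n$ functions at the cost $2M^2n\ln2/(m+1)$. Applied to a net of accuracy $Dn^{-r}$, they give a bound in the form of the index of resolvability of [BC], [YB]. This bound is $(A_*+o(1))m^{-\gamma}$, where
$$A_*=\min_{t>0}\big(D^2t^{-2r}+2M^2t\ln2\big)=(1+2r)\,D^{2(1-\gamma)}\Big(\frac{M^2\ln2}{r}\Big)^{\gamma}.\tag{1.3}$$
Aggregation methods with exponential deviation bounds [LR], [Wi] have larger constants. Exact relations between entropy and expected error are known for ellipsoids [Al].

We find the exact worst-case relation between accuracy and confidence at the scale $m^{-\gamma}$. At this scale the entropy contributes to the leading term of the exponent. For $B>0$ define
$$\Phi_B(A)=\frac1{2M^2}\int_0^1\big(A-B\alpha^{-2\gamma}\big)_+\,d\alpha .$$
This function is positive exactly for $A>B$, and $\Phi_B(A)\sim A/(2M^2)$ as $A\to\infty$. For example, if $r=1/2$ and $A\ge B$, then $2M^2\Phi_B(A)=A-B-B\ln(A/B)$.

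We use the condition
$$\epsilon_n(W,L_2(\rho_X))\le Dn^{-r}\quad(n\ge1).\tag{1.4}$$
With $D=D_0$ it follows from (1.1), so the next theorem applies whenever Theorem 1.1 does.

**Theorem 1.2.** *Let $M,D,r>0$.*

*(i) Let $W$ satisfy (1.1). There are estimators, and numbers $\delta_m\to0$ depending only on $M,D,D_0,r$, such that for all $A>0$ and all $\rho\in\mathcal M(W)$ satisfying (1.4),*
$$p_m(\rho,A)\le\exp\big(-(\Phi_{A_*}(A)-\delta_mA)N\big).$$

*(ii) For any $A>0$ and $\tau\in(0,1)$ there is a class $W\subset\mathcal C([0,1])$, satisfying (1.1) with some $D_0=D_0(A,\tau,M,D,r)$, with the following property. For all large $m$ and every estimator, some $\rho\in\mathcal M(W)$ satisfying (1.4) has*
$$p_m(\rho,A)\ge\exp\big(-(\Phi_{A_*}(A)+\tau)N\big).$$
*If $A<A_*$, the right side can be replaced by $1-\tau$.*

In part (ii), $D_0$ may exceed $D$. For $r<1/2$ this cannot be avoided, because a uniform entropy bound is worth more than an $L_2$ bound with the same constant. Put
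$$\vartheta_r=\inf_{0\le d<1,\ 0<\kappa<1}\Big(1-2d+\frac{d^2}{\kappa}\Big)^{1-\gamma}\Big(1+\kappa(1-d)^{-1/r}\Big)^{\gamma}.\tag{1.5}$$
We have $\vartheta_r\le1$ for all $r$, and $\vartheta_r<1$ for $r<1/2$ (Remark 3.1).

**Theorem 1.3.** *(i) Let $W$ satisfy (1.1) with $D_0=D$. There are estimators, and numbers $\delta_m\to0$ depending only on $M,D,r$, such that for all $A>0$ and $\rho\in\mathcal M(W)$,*
$$p_m(\rho,A)\le\exp\big(-(\Phi_{\vartheta_rA_*}(A)-\delta_mA)N\big).$$

*(ii) Let $A>0$ and $\tau\in(0,1)$. For every large $m$ there is a class $W_m\subset\mathcal C([0,1])$, satisfying (1.1) with $D_0=D$, such that for every estimator some $\rho\in\mathcal M(W_m)$ has*
$$p_m(\rho,A)\ge e^{-(\Psi(A)+\tau)N},\qquad \Psi(A)=\frac A{2M^2}\Big(1-\big(\gamma^\gamma A_*/A\big)^{1/(2\gamma)}\Big)_+^2 .$$
*If $A<\gamma^\gamma A_*$, the lower bound can be replaced by $1-\tau$.*

Thus the asymptotically best threshold $A_0$ in Theorem 1.1 lies between $\gamma^\gamma A_*\ge e^{-1/e}A_*$ and $\vartheta_rA_*$. We do not determine it exactly. The ratio of the two exponents in Theorem 1.3 tends to $1$ as $A\to\infty$. Our estimators come from a minimax theorem and, unlike the estimator of [KT], need not take values in $W$.

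Section 2 contains a non-asymptotic estimate for an exponential moment of the error. Its proof averages successive predictions, as in [YB] and [A]. The main step is a chaining argument with conditional expectations, in which no constant is lost although the nets are not nested. Monotonicity under conditional expectations is an idea familiar from barycentric optimal transport [GJ]. Related integrals over noise levels occur in recent work on Gaussian width and Gaussian couplings [Z], [I].

Section 3 treats an unknown marginal and proves the upper estimates. Section 4 proves the lower estimates. The classes used there are modeled on Derrida's generalized random energy model (see [BK]). Their analysis uses soft covering [HV] and the change of measure behind the sphere-packing bound of information theory.

We use three standard facts.

* *Gibbs formula.* For bounded measurable $\varphi$, $\ln\mathbb E_Pe^\varphi=\max_Q(\mathbb E_Q\varphi-\mathrm{KL}(Q\|P))$.
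* *Hoeffding's lemma.* If $\xi$ is centered and takes values in an interval of length $2b$, then $\mathbb Ee^{t\xi}\le e^{t^2b^2/2}$.
* *Minimax theorem* [F]. Let $F(u,v)$ be real valued, convex and lower semicontinuous in $u$ on a compact convex set, and concave in $v$ on a convex set. Then $\min_u\sup_vF=\sup_v\min_uF$.

By scaling, we take $M=1$ in all proofs. The letter $C$ denotes constants independent of $m$.

## 2. Estimating $\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)$ for a known marginal

For a finitely supported probability $\pi$ on $W$ and a partition $\mathcal A$ of its support, set
$$V_\nu(\pi,\mathcal A)=\mathbb E_\pi\|f-\mathbb E_\pi(f\mid\mathcal A)\|_\nu^2=\tfrac12\mathbb E\|f-f'\|_\nu^2 .$$
Here $f,f'$ have law $\pi$, lie in the same part, and are independent given that part. Define
$$R(W,\nu,s)=\sup_\pi\min_{\mathcal A}\Big(V_\nu(\pi,\mathcal A)+\frac{2M^2\ln|\mathcal A|}{s}\Big),\qquad s>0.$$
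Partitioning by the nearest point of a net gives
$$R(W,\nu,s)\le\epsilon_n(W,L_2(\nu))^2+2M^2n\ln2/s.\tag{2.1}$$

**Theorem 2.1.** *Let $W$ be totally bounded in $L_2(\mu)$, and let $m\ge1$, $\eta>0$. There is an estimator such that for all $\rho\in\mathcal M(W)$ with $\rho_X=\mu$,*
$$\rho^m\{\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)>\eta\}\le2\exp\Big(-\frac m{2M^2}\int_0^1\big(\eta-R(W,\mu,\alpha^2m)\big)_+d\alpha\Big).$$

We first normalize the problem. Let $f^+,f^-$ be the pointwise supremum and infimum of a countable dense subset of $W$, and put
$$f^0=\tfrac12(f^++f^-),\qquad w=\tfrac12(f^+-f^-),\qquad\omega=\max(0,\min(w,1-w)).$$
Where $f^+$ or $f^-$ is infinite, put $f^0=\omega=0$. For $\rho\in\mathcal M(W)$, condition (1.2) gives $|y-f^0|\le1-w\le1-\omega$ a.e., and hence $|f_\rho-f^0|\le\omega$ a.e.

Subtract $f^0$ from $y$ and from all functions of $W$, and then truncate these functions to $[-\omega,\omega]$. No difference $|f(x)-g(x)|$ increases, so neither $R$ nor the entropy numbers increase. We may therefore assume that
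$$0\le\omega\le\tfrac12,\qquad W\subset\mathcal K:=\{g:|g|\le\omega\},\qquad |y|\le1-\omega(x)\ \text{ a.e.},\qquad f_\rho\in W.\tag{2.2}$$
Under (1.1) we take the subset dense in $\mathcal C$. Then $W$ is equicontinuous and $\omega$ is continuous.

**Lemma 2.1.** *Let real numbers satisfy $0\le\omega\le1/2$, $|y|\le1-\omega$, $|p|\le\omega$, $|p+e|\le\omega$, $|g|\le2\omega$ and $0\le\lambda\le1$. Put $t=-\lambda e(y-p)$. Then*
$$\exp\big(t+(1-\omega)^2g^2/2\big)\le1+t+\lambda^2e^2/2+g^2/2 .$$

*Proof.* Let $v=y-p$, so that $|v|\le1$ and $|v-e|\le1$. We first show
$$\exp t\le1+t+\lambda^2e^2/2.$$
For $t\le0$ this follows from $\exp t\le1+t+t^2/2$. If $t>0$, then $e$ and $v$ have opposite signs, so $|v|\le1-|e|$ and $t\le|e|(1-|e|)$. In this case use $\exp t\le1+t+\frac12t^2\exp t$ and $v^2\exp t\le(1-|e|)^2\exp|e|\le1$.

Next let $s=(1-\omega)^2g^2/2$. If $\omega\le1/4$, then $t\le2\omega(1-2\omega)$ and $s\le2\omega^2$. If $\omega>1/4$, then $t\le1/4$ and $s\le1/8$. In both cases $t+s\le2\omega$. Hence
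$$\exp(t+s)-\exp t\le s\exp(t+s)\le\tfrac12g^2(1-\omega)^2\exp(2\omega)\le g^2/2.\qquad\square$$

The next lemma is the main estimate. It allows the marginal to be known only approximately, as Section 3 requires.

**Lemma 2.2.** *Let $\mathcal P$ be a family of measures satisfying (2.2) and $R(W,\rho_X,\cdot)\le R(\cdot)$, where $R$ is finite and nonincreasing. Assume either that $X$ is finite, or that all $\rho\in\mathcal P$ have the same marginal and $W$ is totally bounded in $L_2$ of that marginal. Let $W=W^1\cup\dots\cup W^L$ be a partition, let $\mu$ be a probability measure on $X$, and put*
$$\Delta(\nu)=\max_l\sup_{g,g'\in W^l}\big|\,\|g-g'\|_\nu^2-\|g-g'\|_\mu^2\big|.$$
*For every finite $\Lambda\subset(0,1)$ there is an estimator with values in $\mathcal K$ such that, for all $\rho\in\mathcal P$ and $\lambda\in\Lambda$,*
$$\ln\mathbb E\exp\Big(\frac{\lambda m}2\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2\Big)\le\frac m2\int_{1-\lambda}^1R(\alpha^2m)\,d\alpha+4m\Delta(\rho_X)+\frac{\ln(L|\Lambda|)}{1-\max\Lambda}+\frac12 .\tag{2.3}$$

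*Proof.* **Step 1. Reduction to a dual problem.** It is enough to prove (2.3) for finite $\mathcal P$, without the term $1/2$. To see this, round each $y_i$ at random to $\pm(1-\omega(x_i))$, preserving its mean. The law of a rounded observation is determined by the pair $(\rho_X,f_\rho)$. Give these pairs the Euclidean metric if $X$ is finite, and the $L_2$ metric in $f_\rho$ otherwise. They form a totally bounded set, and the law depends on them uniformly continuously in total variation.

For fixed $m$, both sides of (2.3) are therefore uniformly continuous in the pair, uniformly over estimators with values in $\mathcal K$. So an estimator for a sufficiently fine finite net serves all of $\mathcal P$. By Jensen's inequality, averaging it over the rounding preserves (2.3).

Now let $\mathcal P$ be finite. For $j=(\rho,\lambda)\in\mathcal P\times\Lambda$, let $K_j$ be the right side of (2.3) without $1/2$. Let $Q$ be a joint law of an index $J$ and a sample $\mathbf z$, and let $Q_j$ be the law of $\mathbf z$ given $J=j$. We write $\rho,\nu,f,\lambda$ for the measure, marginal, regression function and parameter determined by $J$. Consider only those $Q$ for which $\mathbb E_Q\mathrm{KL}(Q_J\|\rho^m)<\infty$, and put
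$$F=\mathbb E_Q\Big[\frac{\lambda m}2\|f_{\mathbf z}-f\|_\nu^2-K_J-\mathrm{KL}(Q_J\|\rho^m)\Big].$$

By the Gibbs formula, we need an estimator with $\sup_QF\le0$. The functional $F$ is concave in $Q$, by joint convexity of relative entropy. The estimators with values in $\mathcal K$ form a weakly compact convex subset of $L_2\big((\sum_{\mathcal P}\rho^m)\otimes(\sum_{\mathcal P}\rho_X)\big)$. On this set $F$ is convex and norm continuous, hence weakly lower semicontinuous. By the minimax theorem, it suffices to find for each $Q$ an estimator with $F\le0$.

Fix $Q$ and define
$$\bar y_i(x)=\mathbb E_Q(y_i\mid z_1,\dots,z_{i-1},\,x_i=x),\qquad \xi_i=y_i-\bar y_i(x_i).$$
Let $p_i$ be the truncation of $\bar y_i$ to $[-\omega,\omega]$, and take $f_{\mathbf z}=m^{-1}\sum_ip_i$.

Split the probability space into at most $L|\Lambda|$ events, according to the value of $\lambda$ and the cell $W^l$ containing $f$. Fix one such event, of probability $q>0$. Let $\mathbb E'$ denote expectation given this event, and put
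$$\overline{\mathbb E}\,\zeta_i=\frac1m\sum_{i=1}^m\mathbb E'\zeta_i,\qquad I=\frac1m\mathbb E'\,\mathrm{KL}(Q_J\|\rho^m),\qquad\Delta=\mathbb E'\Delta(\nu),\qquad\beta=1-\lambda .$$
We will show that
$$\frac\lambda2\overline{\mathbb E}\|f-p_i\|_\nu^2\le I+\frac12\int_\beta^1R(\alpha^2m)\,d\alpha+4\Delta+\frac{\lambda}{\beta m}\ln\frac1q .\tag{2.4}$$
Multiply (2.4) by $mq$ and sum over the events. Since the squared norm is convex and $\sum q\ln(1/q)\le\ln(L|\Lambda|)$, this gives $F\le0$.

**Step 2. A lower bound for $I$.** Under $Q$ the points $x_i$ need not have law $\nu$. We measure the difference by
$$S=\sup\ \tfrac12\overline{\mathbb E}\big[(1-\omega(x_i))^2g_i(x_i)^2-\|g_i\|_\nu^2\big]\ge0.$$
The supremum is over functions $g_i$ with $|g_i|\le2\omega$ that depend measurably on $J,z_1,\dots,z_{i-1}$.

Let $\tilde f\in\mathcal K$ depend only on $f$, and put $e_i=\tilde f-p_i$. Fix $J$. Under $\rho^m$, conditionally on $z_1,\dots,z_{i-1}$, Lemma 2.1 bounds the mean of
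$$\exp\Big(-\lambda e_i(x_i)(y_i-p_i(x_i))+\tfrac12(1-\omega(x_i))^2g_i(x_i)^2\Big)$$
by
$$\exp\Big(-\lambda\langle e_i,f-p_i\rangle_\nu+\tfrac{\lambda^2}2\|e_i\|_\nu^2+\tfrac12\|g_i\|_\nu^2\Big).$$
The product over $i$ of the ratios of these expressions thus has mean at most $1$. Apply the Gibbs formula to its logarithm, average over $J$, and take the supremum over $(g_i)$. Since $p_i$ is a truncation, $e_i(\bar y_i-p_i)\le0$ pointwise. We obtain
$$I\ge S+\overline{\mathbb E}\Big[-\lambda e_i(x_i)\xi_i+\lambda\langle e_i,f-p_i\rangle_\nu-\frac{\lambda^2}2\|e_i\|_\nu^2\Big].\tag{2.5}$$

**Step 3. A functional that decreases under averaging.** Let $\pi$ be the law of $f$ on our event, and let $T\subset W^l$ be its finite support. Fix $c\in T$. If $\sum a_k=0$, then $\|\sum a_kf_k\|^2=-\frac12\sum a_ka_{k'}\|f_k-f_{k'}\|^2$ in any Hilbert space. Hence
$$\big|\,\|g-g'\|_\nu^2-\|g-g'\|_\mu^2\big|\le2\Delta(\nu)\qquad(g,g'\in\operatorname{conv}T).\tag{2.6}$$

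For maps $u:T\to\operatorname{span}T$ put $|u|^2=\sum_f\pi(f)\|u(f)\|_\mu^2$ and
$$\ell(u)=\overline{\mathbb E}\big[u(f)(x_i)\xi_i+\beta\langle u(f),p_i-c\rangle_\nu\big].$$
Put also
$$\Gamma=\overline{\mathbb E}\Big[(p_i-c)(x_i)\xi_i+\frac\beta2\|p_i-c\|_\nu^2\Big].$$
Define $\mathcal L(u)=\sup_\Pi\ell(\Pi u)$. Here $\Pi$ ranges over the stochastic matrices on $T$ that preserve $\pi$, and $(\Pi u)(f)=\sum_{f'}\Pi(f,f')u(f')$. The functional $\mathcal L$ is finite and sublinear, and $\mathcal L\ge\ell$. A conditional expectation $P$ with respect to $\pi$ is such a matrix, and these matrices are closed under products. Therefore
$$\mathcal L(Pu)\le\mathcal L(u).\tag{2.7}$$

Let $a\in[\beta,1]$. Suppose that $u$ is constant on the parts of a partition $\mathcal A$, and that each value of $u$ has the form
$$g-(1-\beta/a)g'-(\beta/a)c,\qquad g,g'\in\operatorname{conv}T.\tag{2.8}$$
We claim that
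$$\mathcal L(u)\le\frac a2|u|^2+a(S+\Delta)+\frac1a\Big(\beta\Gamma+\frac{\ln(|\mathcal A|/q)}m\Big).\tag{2.9}$$

For a value $u_0$ of $u$, put $g_i=u_0-(\beta/a)(p_i-c)$. By (2.8) this is a difference of two elements of $\mathcal K$, so $|g_i|\le2\omega$. Under $Q$, given $z_1,\dots,z_{i-1}$ and $x_i$, the variable $\xi_i$ is centered and lies in an interval of length $2(1-\omega(x_i))$. By Hoeffding's lemma,
$$Y(u_0)=\sum_i\Big(ag_i(x_i)\xi_i-\frac{a^2}2(1-\omega(x_i))^2g_i(x_i)^2\Big)$$
satisfies $\mathbb E_Q\exp Y(u_0)\le1$. Jensen's inequality gives $\mathbb E'\max_{u_0}Y(u_0)\le\ln(|\mathcal A|/q)$.

Given $\Pi$, draw $f'$ from $\Pi(f,\cdot)$ using an independent random seed, and take $u_0=u(f')$. For each value of the seed, the functions $g_i$ are among those in the definition of $S$. Consequently
$$\overline{\mathbb E}\Big[ag_i(x_i)\xi_i-\frac{a^2}2\|g_i\|_\nu^2\Big]\le a^2S+\frac{\ln(|\mathcal A|/q)}m .$$
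On expanding the square, the left side becomes
$$a\ell(\Pi u)-\beta\Gamma-\tfrac12a^2\,\mathbb E'\|u(f')\|_\nu^2.$$
As $f'$ has law $\pi$, (2.6) gives $\mathbb E'\|u(f')\|_\nu^2\le|u|^2+2\Delta$. This proves (2.9).

**Step 4. Chaining.** Let $\theta(f)=f-c$. Fix $n\ge1$ and put $h=\lambda/n$, $a_k=\beta+kh$. One of the marginals $\nu_0$ occurring on our event has $\Delta(\nu_0)\le\Delta$. The bound on $R(W,\nu_0,\cdot)$ gives partitions $\mathcal A_1,\dots,\mathcal A_n$ of $T$, with conditional expectations $P_k$, such that
$$|\theta-P_k\theta|^2+\frac{2\ln|\mathcal A_k|}{ma_{k-1}^2}\le R(a_{k-1}^2m)+\frac\Delta2 .\tag{2.10}$$
Define
$$w_0=0,\qquad w_k=\frac h{a_k}\sum_{j\le k}P_j\theta,\qquad U_k=\mathcal L(w_k)+\frac{a_k}2|\theta-w_k|^2 .$$

Fix $k$ and abbreviate $P=P_k$, $a=a_{k-1}$, $\kappa=h/a_k$, $\zeta=\theta-w_{k-1}$. Then $a=(1-\kappa)a_k$ and
$$w_k=(1-\kappa)w_{k-1}+\kappa Pw_{k-1}+\kappa P\zeta .$$
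By sublinearity and (2.7),
$$\mathcal L(w_k)\le\mathcal L(w_{k-1})+\kappa\mathcal L(P\zeta).$$
The values of $w_{k-1}$ have the form $(1-\beta/a)(g'-c)$ with $g'\in\operatorname{conv}T$. So $P\zeta$ satisfies (2.8), and (2.9) applies to it.

Also $\theta-w_k=(1-\kappa)\zeta+\kappa(\theta-P\theta)$. Split this into its components in the range and the kernel of $P$, and use convexity on the second component. This gives
$$\frac{a_k}2|\theta-w_k|^2\le\frac a2(1-\kappa)|P\zeta|^2+\frac a2|\zeta-P\zeta|^2+\frac h2|\theta-P\theta|^2 .$$
The term $\frac12\kappa a|P\zeta|^2$ coming from (2.9) completes the first two terms on the right to $\frac a2|\zeta|^2$. Therefore
$$U_k-U_{k-1}\le\frac h2|\theta-P_k\theta|^2+h(S+\Delta)+\frac h{a_{k-1}a_k}\Big(\beta\Gamma+\frac{\ln(|\mathcal A_k|/q)}m\Big).$$
We have $\sum_kh/(a_{k-1}a_k)=1/\beta-1=\lambda/\beta$. Summing over $k$ and using (2.10), we get
$$U_n-U_0-\lambda\Gamma\le\frac h2\sum_{k=1}^nR(a_{k-1}^2m)+S+\frac54\Delta+\frac\lambda{\beta m}\ln\frac1q .\tag{2.11}$$

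**Step 5. Conclusion.** Write $w_n=\lambda u$. Then $u(f)=\tilde f-c$ with $\tilde f\in\operatorname{conv}T$, and we use this $\tilde f$ in (2.5). Since $a_n=1$ and $U_0=\beta|\theta|^2/2$,
$$U_n-U_0=\lambda\Big(\mathcal L(u)+\frac12|\theta-u|^2-\frac\beta2|u|^2\Big).$$
Using $\mathcal L\ge\ell$ and (2.6), we find
$$U_n-U_0-\lambda\Gamma\ge\lambda\overline{\mathbb E}\Big[e_i(x_i)\xi_i-\frac\beta2\|e_i\|_\nu^2+\frac12\|f-\tilde f\|_\nu^2\Big]-2\Delta .$$

Add this to (2.5). The terms containing $\xi_i$ cancel. Since $f-\tilde f=(f-p_i)-e_i$ and $\lambda^2+\lambda\beta=\lambda$, the remaining terms under $\overline{\mathbb E}$ add up to $\frac\lambda2\|f-p_i\|_\nu^2$. Now apply (2.11), cancel $S$, and let $n\to\infty$. This proves (2.4). $\square$

*Proof of Theorem 2.1.* Apply Lemma 2.2 with $L=1$, $\Lambda=\{1-\beta\}$ and $R=R(W,\mu,\cdot)$. Here $\Delta(\rho_X)=0$. By Markov's inequality, the probability in question is at most
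$$\exp\Big(\frac12-\frac m2\int_\beta^1(\eta-R(\alpha^2m))\,d\alpha\Big).$$
The integrand is nondecreasing. So the supremum of the integral over $\beta\in(0,1)$ equals the integral of the positive part over $(0,1)$. Since $1/2<\ln2$, a suitable $\beta$ gives the claim. $\square$

## 3. Estimating $\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)$ for an unknown marginal

**Theorem 3.1.** *Let $W$ satisfy (1.1) and let $B>0$. There are estimators, and numbers $\delta_m\to0$ depending only on $M,B,D_0,r$, such that*
$$p_m(\rho,A)\le\exp\big(-(\Phi_B(A)-\delta_mA)N\big)$$
*for all $A>0$ and all $\rho\in\mathcal M(W)$ that satisfy*
$$R(W,\rho_X,s)\le Bs^{-\gamma}+3M^2/s\qquad(s>0).\tag{3.1}$$

*Proof.* We assume (2.2) and take $m$ large. Put
$$k=\lceil\ln m\rceil,\qquad m_0=\lceil m/k\rceil,\qquad m_1=m-m_0,\qquad\Lambda=\{1/k,\dots,(k-1)/k\}.$$
We construct an estimator such that, for all $\lambda\in\Lambda$,
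$$\ln\mathbb E\exp\Big(\frac{\lambda m_1}2\|f_{\mathbf z}-f_\rho\|^2_{\rho_X}\Big)\le\frac N2\int_{1-\lambda}^1B\alpha^{-2\gamma}d\alpha+\frac{CN}k .\tag{3.2}$$

We first reduce to finite $X$. By equicontinuity, for each $\varepsilon>0$ there is a Borel map $\sigma$ of $X$ into a finite subset that changes the values of $\omega$ and of every $f\in W$ by at most $\varepsilon$. Replace $(x,y)$ by $(\sigma x,\pm(1-\omega(\sigma x)))$, where the random sign has mean $y/(1-\omega(x))$.

The new law is within $O(\varepsilon)$, in total variation, of the two-valued law with marginal $\rho_X\circ\sigma^{-1}$ and regression function $f_\rho$. An estimator $g$ on the finite set extends to $X$ as $g\circ\sigma$. Squared errors and the function $R$ change by $O(\varepsilon)$, and the randomization is removed by averaging. As $m$ is fixed and $\varepsilon$ is arbitrary, it suffices to prove (3.2) for finite $X$, with $1/m$ added to the right side of (3.1).

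Let $\eta=m^{-\gamma/2}=N^{-r}$, so that $m\eta^2=N$. Partition $W$ into $L\le2^{\lceil N/k^2\rceil}$ cells of uniform diameter at most $Ck^{2r}\eta$. Let $\mu$ be the empirical measure of $x_1,\dots,x_{m_0}$. Conditionally on these points, apply Lemma 2.2 to the other $m_1$ observations. The resulting bound is
$$\frac N2\int_{1-\lambda}^1B\alpha^{-2\gamma}d\alpha+Ck+k\ln(Lk)+4m\Delta(\rho_X).$$
The two middle terms are $O(N/k)$. It remains to show that
$$\ln\mathbb E\exp(4m\Delta(\rho_X))=O(N/k).$$

Take a uniform net of $W$ with radius $Ck^{-2r-1}\eta$ and at most $2^n$ elements, where $n=\lceil Nk^{2+1/r}\rceil$. If $g,g'$ lie in one cell, there is a difference $u$ of two elements of the net such that
$$\|u\|_{\mathcal C}\le Ck^{2r}\eta,\qquad|(g-g')^2-u^2|\le C\eta^2/k .$$
Thus $\Delta(\rho_X)\le C\eta^2/k+Y$, where $Y$ is the maximum of $|\int u^2d(\mu-\rho_X)|$ over at most $4^n$ such functions $u$. Jensen's inequality and Hoeffding's lemma give
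$$\ln\mathbb E\exp(4mY)\le\eta\ln\mathbb E\exp(4mY/\eta)\le\eta\Big(\ln(2\cdot4^n)+\frac{Cm^2k^{8r}\eta^2}{m_0}\Big)\le C\eta Nk^{C}.$$
This is $O(N/k)$, so (3.2) holds.

For $A\le B$ the theorem is trivial. For $A>B$, let $\beta$ be the least multiple of $1/k$ that is at least $(B/A)^{1/(2\gamma)}$. Use (3.2) with $\lambda=1-\beta$; it holds trivially if $\lambda=0$. Markov's inequality yields
$$\ln p_m(\rho,A)\le-\frac N2\int_\beta^1(A-B\alpha^{-2\gamma})\,d\alpha+\frac{m_0}{2m}AN+\frac{CN}k\le-N\Phi_B(A)+\frac{CAN}k,$$
with $C$ independent of $A$. $\square$

*Proof of Theorem 1.2(i).* Let $t$ be the minimizer in (1.3), and take $n=\lceil ts^{1-\gamma}\rceil$ in (2.1). Then (1.4) gives (3.1) with $B=A_*$, and Theorem 3.1 applies. $\square$

Theorem 1.3(i) follows from Theorem 3.1 and the next lemma.

**Lemma 3.1.** *If $\epsilon_n(W,\mathcal C)\le Dn^{-r}$ for all $n\ge1$, then for every probability measure $\nu$ and every $s>0$,*
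$$R(W,\nu,s)\le\vartheta_rA_*s^{-\gamma}+3M^2/s .$$

*Proof.* Increasing $D$ by an arbitrarily small amount, we may assume that nets with $2^n$ elements and radius $Dn^{-r}$ exist. Fix $\pi$, numbers $d,\kappa$ as in (1.5), and $v>0$. Put $u=(1-d)v$.

Assign to each $f\in W$ a center $c_1$ from a uniform $v$-net and a center $c_0$ from a uniform $u$-net. The nets have at most $2^{n_1}$ and $2^{n_0}$ elements, where
$$n_1=\lceil(D/v)^{1/r}\rceil,\qquad n_0=\lceil(D/u)^{1/r}\rceil.$$
Let $\mathcal A_1$ be the partition according to $c_1$, and let $\mathcal A_0$ be the partition according to $(c_0,c_1)$. Write $V_i=V_\nu(\pi,\mathcal A_i)$.

Truncate $c_0$ pointwise to $[c_1-dv,\,c_1+dv]$, and call the result $\tilde c$. Then $|f-\tilde c|\le u$. Indeed, at a point where $c_0>c_1+dv$ we have
$$\tilde c-u\le c_0-u\le f\le c_1+v=\tilde c+u,$$
and the case $c_0<c_1-dv$ is symmetric.

Put $b^2=\mathbb E_\pi\|\mathbb E_\pi(f\mid\mathcal A_0)-\tilde c\|_\nu^2$. Orthogonality and the triangle inequality give
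$$V_0+b^2\le u^2,\qquad V_1\le\mathbb E_\pi\|f-c_1\|_\nu^2\le V_0+(b+dv)^2 .$$
Since $(b+dv)^2\le b^2/(1-\kappa)+d^2v^2/\kappa$, it follows that
$$\kappa V_0+(1-\kappa)V_1\le u^2+\frac{1-\kappa}\kappa d^2v^2=v^2\Big(1-2d+\frac{d^2}\kappa\Big).$$
Moreover,
$$\kappa\log_2|\mathcal A_0|+(1-\kappa)\log_2|\mathcal A_1|\le n_1+\kappa n_0.$$
Taking the better of the two partitions, we obtain
$$R(W,\nu,s)\le v^2\Big(1-2d+\frac{d^2}\kappa\Big)+\frac{2\ln2}s\Big(\frac Dv\Big)^{1/r}\big(1+\kappa(1-d)^{-1/r}\big)+\frac{4\ln2}s .$$
By (1.3), the minimum over $v$ of the sum of the first two terms is $A_*s^{-\gamma}$ times the expression in (1.5). It remains to take the infimum over $d$ and $\kappa$. $\square$

**Remark 3.1.** Taking $d=0$ and $\kappa\to0$ shows that $\vartheta_r\le1$. For $d=\kappa\to0$, the expression in (1.5) is $1-(1-2\gamma)\kappa+O(\kappa^2)$. Hence $\vartheta_r<1$ for $r<1/2$.

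The two bounds on the threshold in Theorem 1.3 have the same leading correction as $r\to0$. Put $l=\ln(1/r)$, $\kappa=rl^2$ and $d=r(l-2\ln l)$. Then $\kappa(1-d)^{-1/r}\to1$ and $d^2/\kappa\le r$, so $\vartheta_r\le1-(2+o(1))rl$. On the other hand, $\gamma^\gamma=1-(2+o(1))rl$.

## 4. Estimating $\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)$ from below

Both lower estimates come from one construction. Fix an integer $k$ and numbers $E_j>0$, $\alpha_j\in(0,1]$, $0=G_0<G_1<\dots<G_k$ such that
$$\alpha_j^2E_j/2<G_j-G_{j-1}\qquad(1\le j\le k).\tag{4.1}$$
Fix also a finite probability space $\Omega$ with subsets $\Omega_j$ of probabilities $q_j>0$.

For large $m$ put $n_j=\lfloor NG_j/\ln2\rfloor$. Take the rooted tree of depth $k$ in which each vertex of level $j-1$ has $K_j=2^{n_j-n_{j-1}}$ children. Let $(X_m,\mu)$ be the product of $\Omega$ and independent symmetric signs $x_v$, one for each vertex other than the root. For $v$ of level $j$, put $\varphi_v=q_j^{-1/2}\mathbf 1_{\Omega_j}x_v$. These functions are orthonormal.

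If $v_1,\dots,v_j=v$ is the path from the root to $v$, define
$$f_v=m^{-\gamma/2}\sum_{i\le j}\sqrt{E_i}\,\varphi_{v_i},\qquad g_v=m^{-\gamma/2}\sum_{i\le j}\alpha_i\sqrt{E_i}\,\varphi_{v_i}.$$
At the root both functions are zero.

Let $W_m$ consist of all the $f_v$, and put $b=1-\max_v\|f_v\|_\infty$, so that $b\to1$. Let $\rho_g$ be the measure with marginal $\mu$, responses $y=\pm b$ and regression function $g$. Then $\rho_{f_v}\in\mathcal M(W_m)$.

We identify $X_m$ with a finite subset of $(1/(m+1),1/m)$. Functions on $X_m$ are extended to $[0,1]$ by linear interpolation, with value zero outside that interval. The extension preserves uniform distances.

**Proposition 4.1.** *Let $0<A<E:=\sum E_j$, $\tau>0$ and $u=\frac12\sum(1-\alpha_j)^2E_j$. For all large $m$ and every estimator there is a leaf $v$ with*
$$p_m(\rho_{f_v},A)\ge e^{-(u+\tau)N}.$$
*If all $\alpha_j=1$, there is a leaf with $p_m(\rho_{f_v},A)\ge1-\tau$.*

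*Proof.* All estimates below are uniform in the vertices and in the estimator.

Suppose that $f,g$ have uniform norm $O(m^{-\gamma/2})$. Then $\ln(d\rho_g/d\rho_f)=O(m^{-\gamma/2})$, and its mean under $\rho_g$ is $(\frac12+o(1))\|f-g\|_\mu^2$. By Chebyshev's inequality,
$$\ln\frac{d\rho_g^m}{d\rho_f^m}=\frac m2\|f-g\|_\mu^2+o(N)\quad\text{in }\rho_g^m\text{-probability}.\tag{4.2}$$

Write $Q_v=\rho_{g_v}^m$. Let $w$ have level $j-1$, and for its children $v$ put $L_v=dQ_v/dQ_w$. By (4.1) and (4.2), there are numbers $T_j=T_j(m)$ such that
$$Q_v\{L_v>T_j\}\to0,\qquad T_j/K_j\to0.\tag{4.3}$$

Under $Q_w$, condition on all the data except the sign coordinates belonging to the children of $w$. The variables $L_v$ are then independent and have mean $1$. Split each $L_v$ according to whether $L_v\le T_j$. The first part has second moment at most $T_j$, and the second has unconditional mean $Q_v\{L_v>T_j\}$. Hence
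$$\mathbb E_{Q_w}\Big|\frac1{K_j}\sum_vL_v-1\Big|\le\sqrt{T_j/K_j}+2\max_vQ_v\{L_v>T_j\}\to0 .$$
By induction over the $k$ levels, for every vertex $v$ we get
$$\big\|Q_v-\text{(average of $Q_{v'}$ over the leaves $v'$ below $v$)}\big\|_{TV}\to0.\tag{4.4}$$

Suppose that $\|f_{\mathbf z}-f_v\|_\mu^2\le Am^{-\gamma}$ for a leaf $v$. Then $\|f_{\mathbf z}\|_\mu^2\le4Em^{-\gamma}$. Projecting onto the span of $\varphi_{v_1},\dots,\varphi_{v_k}$, we see that some vertex $v'$ on the path to $v$ satisfies
$$\langle f_{\mathbf z},\varphi_{v'}\rangle_\mu^2\ge(\sqrt E-\sqrt A)^2m^{-\gamma}/k .$$
Let $\mathcal V(\mathbf z)$ be the set of all vertices satisfying this inequality if $\|f_{\mathbf z}\|_\mu^2\le4Em^{-\gamma}$, and let it be empty otherwise. By Bessel's inequality, $|\mathcal V(\mathbf z)|\le C$.

For the children $v$ of a vertex $w$ of level $j-1$, (4.3) gives
$$\frac1{K_j}\sum_vQ_v\{v\in\mathcal V(\mathbf z)\}\le\max_vQ_v\{L_v>T_j\}+\frac{T_j}{K_j}\mathbb E_{Q_w}|\mathcal V(\mathbf z)|\to0 .$$
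Combine this with (4.4) and sum over the levels. It follows that the average over the leaves of
$$Q_v\{\|f_{\mathbf z}-f_v\|_\mu^2>Am^{-\gamma}\}$$
tends to $1$.

If all $\alpha_j=1$, then $g_v=f_v$, and the second assertion follows. In general, (4.2) shows that $dQ_v/d\rho_{f_v}^m\le e^{(u+\tau/2)N}$ with $Q_v$-probability tending to $1$. A change of measure gives the first assertion. $\square$

We now estimate the entropy of $W_m$. Put $H(t)=(D^2/t)^{1/(2r)}\ln2$. Suppose that numbers $t_j>0$ and a norm $\|\cdot\|$ satisfy
$$G_j\le H(t_j),\qquad\Big\|\sum_{i=j}^{j'}\sqrt{E_i}\,\varphi_{v_i}\Big\|^2\le t_j\tag{4.5}$$
for all paths and all $j\le j'$. We claim that then $\epsilon_n(W_m)\le Dn^{-r}$ in this norm for all $n\ge1$.

For $n_{j-1}<n\le n_j$, there are at most $2^{n_{j-1}+1}\le2^n$ vertices of level less than $j$. Their functions form a net of squared radius at most
$$t_jm^{-\gamma}\le D^2n_j^{-2r}\le D^2n^{-2r}.$$
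For $n>n_k$ the entropy number is zero. This proves the claim.

Finally, (1.3) shows that for $\alpha>0$,
$$\min_{t>0}\big(t+2H(t)/\alpha^2\big)=A_*\alpha^{-2\gamma}.\tag{4.6}$$
The minimum is attained at $t(\alpha)=(1-\gamma)A_*\alpha^{-2\gamma}$, where $-2H'(t(\alpha))=\alpha^2$.

*Proof of Theorem 1.2(ii).* Choose $A'>A$ with $\Phi_{A_*}(A')<\Phi_{A_*}(A)+\tau/2$. If $A<A_*$, require also $A'\le A_*$. We first find a function $\alpha:(0,A']\to(0,1]$ with
$$\frac12\int_t^{A'}\alpha^2\le H(t)\quad(0<t\le A'),\qquad\frac12\int_0^{A'}(1-\alpha)^2=\Phi_{A_*}(A').\tag{4.7}$$

If $A'\le A_*$, then $\alpha\equiv1$ will do, by (4.6). Otherwise put $\beta=(A_*/A')^{1/(2\gamma)}$, and let $\alpha(t)$ be $\sqrt{-2H'(t)}$ truncated to $[\beta,1]$. For $t\ge t(\beta)$, the inequality in (4.7) reads $\beta^2(A'-t)/2\le H(t)$, which follows from (4.6). It persists for $t<t(\beta)$, because there $\alpha^2\le-2H'$.

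To verify the equality, put $F(a)=A'-A_*a^{-2\gamma}$. Then $F(\beta)=0$ and $(a^2F)'=2a(A'-t(a))$. Fubini's theorem and integration by parts give
$$\frac12\int_0^{A'}(1-\alpha)^2=\int_\beta^1(1-a)(A'-t(a))\,da=\frac12\int_\beta^1\Big(\frac1a-1\Big)(a^2F)'\,da=\frac12\int_\beta^1F .$$
The last expression is $\Phi_{A_*}(A')$.

Choose $k$ so large that $h:=A'/(k+1)>A/k$, and put $t_j=A'-jh$. Let all the $E_j$ equal one number in $(A/k,h)$, and let $\Omega_j=\Omega$. Set
$$\alpha_j=\frac1h\int_{t_j}^{t_{j-1}}\alpha,\qquad G_j=\frac12\int_{t_j}^{A'}\alpha^2 .$$
Then $\sum E_j>A$. Jensen's inequality gives (4.1) and $u\le\Phi_{A_*}(A')$. Conditions (4.5) hold in $L_2(\mu)$, by (4.7) and because $\sum_{i\ge j}E_i\le(k+1-j)h=t_j$. Proposition 4.1 gives the required lower bounds for $W_m$.

To obtain a single class, let $W$ be the union of the $W_m$ over all large $m$. The other classes vanish on $X_m$, and $0\in W_m$. So the measures $\rho_{f_v}$ belong to $\mathcal M(W)$ and satisfy (1.4) for $W$.

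The classes with index at most $m$ have at most $m2^{CN}\le2^{C'N}$ elements in total. All other elements of $W$ have uniform norm at most $CN^{-r}$. Hence $W$ satisfies (1.1) with some $D_0$. $\square$

*Proof of Theorem 1.3(ii).* Choose $A'>A$ with $\Psi(A')<\Psi(A)+\tau/2$. If $A<\gamma^\gamma A_*$, require also $A'\le\gamma^\gamma A_*$. Let all the $\alpha_j$ equal
$$\alpha=\min\big(1,(\gamma^\gamma A_*/A')^{1/(2\gamma)}\big).$$

Put $t^\circ=\gamma^\gamma t(\alpha)$. The function $H(t)/t$ is proportional to $t^{-1/\gamma}$ and equals $r\alpha^2$ at $t(\alpha)$. Therefore
$$\frac2{\alpha^2}\int_{t^\circ}^\infty\frac{-H'(t)}t\,dt=\frac{2(1-\gamma)H(t^\circ)}{\alpha^2t^\circ}=1,\qquad\frac{2H(t^\circ)}{\alpha^2}=\gamma^\gamma A_*\alpha^{-2\gamma}\ge A'.$$

Choose $t_1>\dots>t_k>t^\circ$ and put $G_j=H(t_j)$. Let $E_j$ be slightly smaller than $2(G_j-G_{j-1})/\alpha^2$, and put $q_j=E_j/t_j$. We first fix $t_k$ close to $t^\circ$, then take $t_1$ large and the mesh fine. The two identities above then give $\sum E_j>A$ and $\sum q_j\le1$.

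We may therefore take the sets $\Omega_j$ disjoint. The function $\sqrt{E_i}\,\varphi_{v_i}$ has absolute value $\sqrt{t_i}$ on $\Omega_i$ and vanishes elsewhere. Thus (4.5) holds in the uniform norm, and $W_m$ satisfies (1.1) with $D_0=D$ for large $m$.

If $\alpha=1$, then $u=0$. If $\alpha<1$, then $\sum E_j<A'$, so $u\le\Psi(A')$. Proposition 4.1 completes the proof. $\square$
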